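# Ridge reconstruction of smooth functional data can converge faster without the incomplete curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kraus and Stefanucci (2020) studied ridge reconstruction based on the pairwise complete covariance estimator when the optimal reconstruction may be unbounded. We ask whether the incomplete training curves help, using their observation design, which mixes complete curves with fragments. We consider sub-Gaussian curves whose reproducing kernel Hilbert space is a Sobolev space of integer order $m\ge2$ and whose optimal reconstruction has regularity $r\in(0,m]$. On sufficiently fine grids, ridge reconstruction from the complete curves alone attains the minimax rate $n^{-2r/(2r+1)}$. For linear reconstructions computed from the pairwise covariance matrix on $p$ equidistant points, with $p^2\log n=o(n)$, the worst-case rate is at best $n^{-2r/\kappa}$, where $\kappa=\max(2r+2m-1,4m-3)$. The ridge method attains this rate up to a logarithmic factor if $p\ge n^{1/\kappa}$. Without a grid, for integrated Brownian motion and ridge parameters at least twice as large as the modulus of every negative empirical eigenvalue, the best rate is $n^{-1/5+o(1)}$. Discarding the fragments gives $n^{-1/2}$.

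**Key words and phrases:** Functional data; information loss; minimax rate; pairwise complete covariance; partial observation; ridge regularization.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a continuous random function $X$ on $[0,1]$ with mean zero and covariance function $\rho$. The curve $X_i$ is seen only on a set $O_i$. A new curve $X$ is seen on $O=[0,1/2]$, and its value at a point $u\notin O$ is to be reconstructed. The best linear reconstruction $\tilde X(u)$ is the projection of $X(u)$ on the closed linear span of $\{X(t):t\in O\}$.

Kraus (2015) estimates each value $\rho(s,t)$ from all curves observed at both $s$ and $t$, and inserts this pairwise complete estimator into a ridge formula. Kneip and Liebl (2020) point out that $\tilde X(u)$ is often an unbounded functional of $X_O$, and give upper bounds for a principal component method. Kraus and Stefanucci (2020) extend the consistency theory of the ridge method to unbounded functionals. The method remains in use (Šmajserová et al., 2026). Ofner and Hörmann (2024), by contrast, train a factor method on complete curves only.

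In the simulation study of Kraus and Stefanucci (2020), one fifth of the training curves are complete. Would the reconstruction be worse if the other four fifths were thrown away? We show that for differentiable curves it can be better by a power of $n$.

Informally, the reason is that each fragment enters and leaves the pairwise average at its endpoints. The resulting jumps make the estimation error as rough as a Brownian sheet, however smooth the curves are. Kneip and Liebl (2020) note the lack of smoothness of this estimator and recommend smoothing. We prove that on grids that are not too fine the jumps destroy information, which no subsequent processing of the matrix can restore. We find the exact exponent of the loss, and show that ridge regularization uses the remaining information optimally up to a logarithm.

In regression with finitely many predictors, it has long been known that available-case estimation can be less efficient than complete-case estimation when correlations are high (Haitovsky, 1968; Little, 1992). Both are root-$n$ consistent there. Risebrow and Berrett (2026) obtain minimax rates for linear regression with missing covariates, for estimators with access to all the data. For curves observed with noise at random points, Yan and Yao (2026) show that a ridge method built on pooled second moments is minimax. They also find a curse of smoothness, which in their model is due to the sampling scheme itself. In our model the sample permits the complete-data rate, and the loss is caused by pooling. We know of no earlier lower bound of this kind for the pairwise covariance estimator.

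Section 2 contains the lower and upper bounds. Section 3 evaluates them in three cases and exhibits the loss for a single process observed without discretization.

## 2 Main results

The sets $O_i$ are independent of each other and of the curves. With a fixed probability $q\in(0,1)$, $O_i=[0,1]$. Otherwise $O_i$ is, with equal probabilities, the interval between two independent uniform points or the complement of that interval. For $q=0.2$ this is the design of Kraus and Stefanucci (2020), with a binomial number of complete curves. Put $U_i(s,t)=1_{[s,t\in O_i]}$ and $N=\sum_iU_i$. Then

$$\pi(s,t)=\mathbb E\,U_i(s,t)=q+\tfrac12(1-q)\{|s-t|^2+(1-|s-t|)^2\}.$$

The event $\Omega$ that at least $qn/2$ curves are complete has probability tending to one. With $0/0=0$, the pairwise complete estimator is

$$\hat\rho(s,t)=\frac{\sum_iU_i(s,t)X_i(s)X_i(t)}{N(s,t)}-\hat\mu_{st}(s)\hat\mu_{st}(t),\qquad \hat\mu_{st}(\cdot)=\frac{\sum_iU_i(s,t)X_i(\cdot)}{N(s,t)}.\tag{1}$$

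Computations are done on the grid $t_k=(k-1/2)/p$, $k=1,\dots,p$, with $p=p_n\to\infty$, or in the continuum, which we denote by $p=\infty$. Let $\nu$ put mass $1/p$ on each grid point in $O$, or be Lebesgue measure on $O$ if $p=\infty$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$. The point $u$ lies in $[0.6,0.9]$ and is a grid point if $p<\infty$.

Let $\mathscr R$ and $\hat{\mathscr R}$ be the operators on $L^2(\nu)$ with kernels $\rho$ and $\hat\rho$, and let $\rho_u=\rho(\cdot,u)$ and $\hat\rho_u=\hat\rho(\cdot,u)$. The ridge reconstruction is $\langle\hat a_\alpha,X\rangle$, where

$$\hat a_\alpha=(\hat{\mathscr R}+\alpha\mathscr I)^{-1}\hat\rho_u.\tag{2}$$

The operator $\hat{\mathscr R}$ can have negative eigenvalues, and we put $\hat a_\alpha=0$ if the inverse does not exist. The same formula computed from the complete curves only gives $\hat a^{\rm c}_\alpha$. The excess error of a reconstruction $\hat X(u)$ is

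$$\mathcal E=\mathbb E[\{\hat X(u)-\tilde X(u)\}^2\mid\text{training sample}].$$

We write $\mathcal E(a)$ when the reconstruction has weight function $a$.

For a signed measure $\lambda$ on $O$ let $\|\lambda\|_{-k}=\sup\{\int g\,d\lambda:\|g\|_{H^k(O)}\le1\}$, where $H^k$ is the Sobolev space. We identify $a\in L^2(\nu)$ with $a\,d\nu$. Fix an integer $m\ge2$, a number $r\in(0,m]$ and a constant $L$. The class $\mathcal P$ consists of the laws of centred continuous processes with the following properties.

**(A1)** We have $\rho(u,u)\le L$, and $\mathbb E\exp\{V^2/(L\,\mathbb EV^2)\}\le2$ for every nonzero linear combination $V$ of values of $X$.

**(A2)** For every finite signed measure $\lambda$ on $O$, the standard deviation of $\int X\,d\lambda$ lies between $L^{-1}\|\lambda\|_{-m}$ and $L\|\lambda\|_{-m}$.

**(A3)** For every $h\in(0,1]$ there is $a\in L^2(O)$ with $\mathbb E\{\int_OaX-\tilde X(u)\}^2+h^{2m}\int_Oa^2\le Lh^{2r}$.

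Condition (A2) says that the reproducing kernel Hilbert space of $X_O$ is $H^m(O)$. An example is the $(m-1)$ times integrated Brownian motion with random initial conditions,

$$Z(t)=\sum_{k=0}^{m-1}Z_k\frac{t^k}{k!}+\int_0^t\frac{(t-x)^{m-1}}{(m-1)!}\,dB(x),\tag{3}$$

where the standard normal variables $Z_k$ and the Brownian motion $B$ are independent. Condition (A3) gives a rate to the regularization error. Bounded functionals have $r=m$, and smaller values admit unbounded ones. Put

$$\kappa=\max(2r+2m-1,\;4m-3).$$

A *method based on a summary* $\mathcal D$ computes from $\mathcal D$ a list of at most $\exp(n^{1/\kappa})$ reconstructions and selects one of them. Each has the form $\ell_0+\ell(X_O)$, with $\ell_0\in\mathbb R$ and $\ell$ a continuous linear functional on $C^{m-1}(O)$. The selection may use all the data and even the true law. Thus cross-validation on the complete curves and oracle tuning over such a list are both allowed.

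Below, $c$ and $C$ are positive constants that do not depend on $n$, $p$, $u$ or the law in $\mathcal P$.

**Theorem 1.** *Let $L$ be sufficiently large, depending on $m$. There is $c>0$ such that, for all large $n$, every method based on $\mathcal D$ satisfies*

$$\sup_{\mathcal P}P(\mathcal E\ge c\,n^{-2r/\gamma})\ge1/2$$

*in each of the following situations.*

*(a) $\mathcal D$ consists of the sets $O_i$ and the matrix $\{\hat\rho(t_k,t_l)\}_{k,l\le p}$, $p^2\log n=o(n)$, and $\gamma=\kappa$. If $p\le n^{1/4}$, the supremum may be restricted to Gaussian laws.*

*(b) $\mathcal D$ consists of the sets $O_i$, the curves $X_i$ on $O\cap O_i$ and the values $\hat\rho(t_k,u)$ for $t_k\in O$, $p\log n=o(n)$, and $\gamma=2r+2m-1$.*

*(c) $\mathcal D$ consists of the sets $O_i$ and all $n$ curves on the whole of $[0,1]$, and $\gamma=2r+1$.*

Part (a) covers smoothing, low-rank approximation and positive semidefinite correction of the matrix. Part (b) allows finer grids, and covers the ridge and principal component reconstructions built from $\hat{\mathscr R}$ and $\hat\rho_u$. Part (c) is the familiar complete-data bound (compare Caponnetto and De Vito, 2007; Cai and Yuan, 2012), included as a benchmark.

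*Proof.* We use a hypercube of hypotheses, as in Tsybakov (2009). The main step is to show that a random intercept in the curves hides the differences between neighbouring hypotheses.

*The hypotheses.* Let $K=\lceil\Gamma n^{1/\gamma}\rceil$ and $h=1/(2K+2)$. The constant $\Gamma\ge1$ is chosen later, and the constants $C$ do not depend on it. Take $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$ and $\int(\phi^{(m)})^2=1$. For $j=0,\dots,K$ put

$$\phi_j(t)=h^{m-1/2}\phi(t/h-j),\qquad b_j=(-1)^m\phi_j^{(2m)},\qquad \xi_j=\int b_jZ=\int\phi_j^{(m)}dB.$$

The $\phi_j$ have disjoint supports in $O$, and

$$\int b_j\phi_k=1_{[j=k]},\qquad \|\phi_j\|_{H^1}\le Ch^{m-1},\qquad \int b_j^2\le Ch^{-2m}.$$

The $\xi_j$ are independent standard normal, with $\operatorname{cov}\{\xi_j,Z(t)\}=\phi_j(t)$.

Let $\chi$ be smooth, equal to 1 on $O$ and to 0 on $[0.6,1]$. Let $\psi\in C_c^\infty(1/2,1)$ equal 1 on $[0.6,0.9]$. The process $F=\chi\cdot(Z-2\int_OZ-\sum_{j=0}^K\xi_j\phi_j)$ is independent of the $\xi_j$, and $\int_OF=\int b_jF=0$. For $\omega\in\{-1,1\}^K$ put $\xi_\omega=K^{-1/2}\sum_{j=1}^K\omega_j\xi_j$ and

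$$X=\zeta_0(\eta+\varepsilon\psi)+\zeta_1\{F+\xi_0(\phi_0+h^r\psi)\}+\zeta_2\Big\{\sum_{j=1}^K\xi_j\phi_j+\xi_\omega f\Big\}.\tag{4}$$

Here $\eta$ and $\varepsilon$ are standard normal, and $\eta,\varepsilon,Z$ and $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ are independent. We take $f=\phi_0$ in part (a) when $r<m-1$, and $f=h^r\psi$ in all other cases.

In the *Gaussian version* of (4), $\zeta=(1,1,1)$. In the *mixture version*, one coordinate of $\zeta$, chosen uniformly, equals $\sqrt3$ and the others vanish. Both versions satisfy (A1). They have the same covariance, so the remaining conditions may be checked in the Gaussian version.

On $O$ we have $X=\eta+F+\sum_{j=0}^K\theta_j\phi_j$, with $\theta_j=\int b_jX$ and $\eta=2\int_OX$. Here $\theta_j=\xi_j$, except that $\theta_0=\xi_0+\xi_\omega$ if $f=\phi_0$. The vector $\theta$ is independent of $\eta+F$, and its covariance matrix has eigenvalues in $[1/3,3]$. Hence the covariance of $X_O$ is within a factor 3 of that of $\eta+Z-2\int_OZ$. The latter process has squared reproducing norm

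$$\Big(2\int_Og\Big)^2+\sum_{k=1}^{m-1}g^{(k)}(0)^2+\int_O(g^{(m)})^2,$$

which proves (A2). Further,

$$\tilde X(u)=\int_O\tilde aX,\qquad \tilde a=2+h^r\Big(b_0\pm K^{-1/2}\sum_{j=1}^K\omega_jb_j\Big),\tag{5}$$

with the minus sign if $f=\phi_0$. At scales $h'\ge h$, (A3) holds with $a=2$, whose excess error is at most $2h^{2r}$. At scales $h'<h$ it holds with $a=\tilde a$, because $\int\tilde a^2\le Ch^{2r-2m}$. So all the laws (4) belong to $\mathcal P$.

*Reduction to neighbours.* Any reconstruction satisfies $\mathcal E\ge\frac13\sum_j\{\ell(\phi_j)-\int\tilde a\phi_j\}^2$. Estimate $\omega_j$ by the sign of $\pm\ell(\phi_j)$, with $\pm$ as in (5). If more than $K/4$ signs are wrong, then $\mathcal E\ge h^{2r}/12$.

Let $\omega$ be uniform. Let $\tau$ be the largest total variation distance between the laws of $\mathcal D$ under two vectors that differ in one coordinate. By independence of the coordinates, the mutual information satisfies

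$$I(\omega;\mathcal D)\le\sum_jI(\omega_j;\mathcal D\mid\omega_{-j})\le K\tau\log2.$$

The second inequality is the bound of Lin (1991) on the Jensen–Shannon divergence. The index selected from the list adds at most $n^{1/\kappa}\le K/\Gamma$ to the information. A Hamming ball of radius $K/4$ has probability at most $e^{-K/8}$. By Fano's inequality, the probability of at most $K/4$ wrong signs is therefore at most

$$8\{\tau\log2+1/\Gamma+(\log2)/K\}.$$

For large $\Gamma$, the theorem thus follows from

$$\tau^2\le Cnh^\gamma+o(1).\tag{6}$$

Let $\omega$ and $\omega^*$ differ in coordinate $j$. Construct both samples from the same random variables and observation sets, and mark quantities under $\omega^*$ by a star. Put $D=X-X^*$, $S=X+X^*$ and $\delta^2=\|f\|_{H^1}^2/K$, with Sobolev norms now taken on $[0,1]$. Then

$$D=\pm2\zeta_2K^{-1/2}\xi_jf,\qquad \rho-\rho^*=\pm2K^{-1/2}(\phi_j\otimes f+f\otimes\phi_j).\tag{7}$$

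Moreover $\mathbb E\|D\|_{H^1}^4\le C\delta^4$ and $\mathbb E\|S\|_{H^1}^4\le C$. Write $Q=N\hat\rho$ and $\Delta=Q-Q^*$.

*Part (a).* For a symmetric matrix and $k\le l$ define

$$(\nabla Q)_{kl}=Q_{kl}-Q_{k-1,l}-Q_{k,l+1}+Q_{k-1,l+1},$$

where entries with an index $0$ or $p+1$ are zero. If $e_{kl}$ is the indicator vector of $\{k,\dots,l\}$, then $Q=\sum_{k\le l}(\nabla Q)_{kl}e_{kl}e_{kl}^\top$, and this expansion is unique.

Let $\mathcal G_{kl}$ be the set of $i$ for which $\zeta_{0i}\ne0$ and the grid points in $O_i$ are exactly $t_k,\dots,t_l$. Its size is binomial with mean at least $cn/p^2$. In $\mathbb R^{\mathcal G_{kl}}$, consider the span of the constant vector and the vectors $(X_i(t)-\zeta_{0i}\eta_i)_i$ and $(X_i^*(t)-\zeta_{0i}\eta_i)_i$, for $t$ in the grid. This space does not depend on the $\eta_i$. Its dimension is at most 2 in the mixture version and at most $2p+1$ in the Gaussian version.

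Let $W_{kl}$ be the squared distance of $(\eta_i)_{i\in\mathcal G_{kl}}$ from this space. Condition on the projections of these vectors on their spaces, and on all the other underlying variables. The $W_{kl}$ are then independent $\chi^2$ variables, with $d_{kl}$ degrees of freedom, say. By Chernoff's bound, $\min d_{kl}\ge cn/p^2$ with probability tending to one. This holds in the mixture version if $p^2\log n=o(n)$, and in the Gaussian version if $p\le n^{1/4}$.

The conditioning fixes all the means in (1). It also fixes all sums of products within groups, except for $\sum\eta_i^2$. Hence $(\nabla Q)_{kl}$ and $(\nabla Q^*)_{kl}$ both equal $W_{kl}$, or $3W_{kl}$ in the mixture version, plus fixed numbers. These numbers differ by $(\nabla\Delta)_{kl}$.

For $d\ge5$, the $\chi_d^2$ law has Fisher information $1/(2d-8)$ for location. Its squared Hellinger distance from its shift by $x$ is therefore at most $Cx^2/d$. Squared Hellinger distances are subadditive over products, so

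$$\tau^2\le o(1)+C\max_{\omega,j}\frac{p^2}{n}\sum_{k\le l}\mathbb E\{1_\Omega(\nabla\Delta)_{kl}^2\}.\tag{8}$$

Decompose $\Delta=\Delta_1+\Delta_2-\Delta_3$. Here $\Delta_1=n\pi(\rho-\rho^*)$, the term $\Delta_2$ is the centred sum of the kernels $\frac12U_i(D_i\otimes S_i+S_i\otimes D_i)$, and $\Delta_3$ comes from the means in (1).

The function $\Delta_1$ is smooth on $\{s\le t\}$ and vanishes for $s=0$ and for $t=1$. Up to sign, $(\nabla\Delta_1)_{kl}$ is the integral of $\partial_s\partial_t\Delta_1$ over $[t_{k-1},t_k]\times[t_l,t_{l+1}]$, where $t_0=0$ and $t_{p+1}=1$. By (7) and the Cauchy–Schwarz inequality,

$$\sum_{k\le l}(\nabla\Delta_1)_{kl}^2\le Cn^2p^{-2}\delta^2h^{2m-2}.\tag{9}$$

For $\Delta_2$, put $[g]^2=\sup g^2+p^{-1}\int(g')^2$. The squared increments of the grid values of $1_{O_i}g$, padded by zeros at both ends, sum to at most $4[g]^2$. Thus

$$\sum_{k\le l}\mathbb E(\nabla\Delta_2)_{kl}^2\le Cn\,\mathbb E([D]^2[S]^2).\tag{10}$$

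In the Gaussian version the last expectation is at most $C\delta^2$. In the mixture version $D\ne0$ forces $\zeta_0=\zeta_1=0$. We have $\|f\|_{H^1}\le Ch^{m-1}$ in part (a), and

$$\Big[\sum_{k=1}^K\xi_k\phi_k\Big]^2\le C(h^{2m-1}+h^{2m-2}/p)\sum_{k=1}^K\xi_k^2.\tag{11}$$

So in this version the expectation is at most $C\delta^2h^{2m-2}(1+K/p)$.

For $\Delta_3$, work on $\Omega$. Let $v(s,t)$ be the unit vector with coordinates $U_i(s,t)/N(s,t)^{1/2}$. Put $\bar D(s,t)=\sum_iv_i(s,t)D_i(s)$ and define $\bar S$ likewise. Then

$$2\Delta_3(s,t)=\bar D(s,t)\bar S(t,s)+\bar S(s,t)\bar D(t,s).$$

Condition on the observation sets. For centred i.i.d. $V_i$ we have $\mathbb E(\sum w_iV_i)^4\le3|w|^4\mathbb EV_1^4$, so $\bar D$ has $L^4$ norm at most $C\delta$. When one argument moves to a neighbouring grid point and $v$ changes to $v'$, the increment of $\bar D$ has $L^4$ norm at most $C\delta(|v-v'|+p^{-1/2})$. The same bounds hold for $\bar S$ with 1 in place of $\delta$.

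Now $|v-v'|^2$ is at most $C/n$ times the number of endpoints between the two grid points, so $\mathbb E(1_\Omega|v-v'|^2)\le C/p$. Consequently

$$\mathbb E\{1_\Omega\Delta_3(t_k,t)^2\}\le C\delta^2,\qquad \mathbb E[1_\Omega\{\Delta_3(t_k,t)-\Delta_3(t_{k-1},t)\}^2]\le C\delta^2/p.\tag{12}$$

Using the first bound for $k=1$ and the second for $k\ge2$ gives $\sum\mathbb E\{1_\Omega(\nabla\Delta_3)_{kl}^2\}\le Cp\delta^2$.

Our choice of $f$ gives $\delta^2\le Ch^{2\max(r,m-1)+1}$. Hence $\delta^2h^{2m-2}\le Ch^\kappa$ and, since $n\le h^{-\kappa}$, also $n^{1/2}\delta^2\le Ch^{1/2}$. The contributions to (8) are therefore as follows.

- From $\Delta_1$: at most $Cnh^\kappa$.
- From $\Delta_2$: at most $C(p^2+pK)h^\kappa\le Cnh^\kappa$ in the mixture version, and $Cp^2\delta^2=o(1)$ in the Gaussian version with $p\le n^{1/4}$.
- From $\Delta_3$: at most $Cp^3\delta^2/n=o(1)$.

This proves (6).

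*Part (b).* Use the mixture version. Since $f=h^r\psi$, the curves on $O$ depend neither on $\omega$ nor on the $\varepsilon_i$. For $t_k\in O$, let $\mathcal G_k$ be the set of $i$ for which $\zeta_{0i}\ne0$ and $O_i$ is an interval containing $u$ whose first grid point is $t_k$. Let $\bar\eta_k$ be the mean of the $\eta_i$ in this group, and put $W_k=\sum_{i\in\mathcal G_k}(\eta_i-\bar\eta_k)\varepsilon_i$.

Condition on everything except the components of $(\varepsilon_i)_{i\in\mathcal G_k}$ along $(\eta_i-\bar\eta_k)_{i\in\mathcal G_k}$. The $W_k$ are independent centred normal, with variances $\sum_{\mathcal G_k}(\eta_i-\bar\eta_k)^2$. As $p\log n=o(n)$, all these variances exceed $cn/p$ with probability tending to one.

The means in (1) are again fixed. So $Q(t_k,u)-Q(t_{k-1},u)$, with the second term omitted for $k=1$, is $3W_k$ plus a fixed number, and likewise for $Q^*$. Therefore (8) holds with $p/n$ in place of $p^2/n$ and with the first differences of $\Delta(\cdot,u)$ on $O$ in place of $\nabla\Delta$.

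The summands of $\Delta_2(s,u)$ are now the centred variables $U_i(s,u)D_i(u)X_i(s)$. By (7), (11) and (12), the expected sums of squared first differences of $\Delta_1$, $\Delta_2$ and $\Delta_3$ on $\Omega$ are at most

$$Cn^2p^{-1}\delta^2h^{2m-2},\qquad Cn\delta^2h^{2m-2}(1+K/p),\qquad C\delta^2.$$

Since $\delta^2\le Ch^{2r+1}$, (6) follows.

*Part (c).* Use the Gaussian version. Changing $\omega_j$ amounts to shifting each $\varepsilon_i$ by $\pm2h^rK^{-1/2}\xi_{ji}$. The Kullback–Leibler divergence is at most $2nh^{2r}/K$, and Pinsker's inequality gives (6). $\square$

We turn to the upper bounds. Part (b) of the next theorem is a standard ridge calculation, given here to make the comparison self-contained.

**Theorem 2.** *The following statements hold uniformly over $\mathcal P$.*

*(a) Let $h=\max\{n^{-1/(2r+2m-1)},(n^{-1}\log^2n)^{1/(4m-3)}\}$, $\alpha=h^{2m}$ and $1/h\le p\le\infty$. Then $\hat{\mathscr R}+\frac\alpha2\mathscr I$ is positive semidefinite with probability tending to one, and*

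$$\mathcal E(\hat a_\alpha)+\alpha\|\hat a_\alpha\|^2=O_P(h^{2r}).$$

*(b) Let $h=\max\{n^{-1/(2r+1)},1/p\}$ and $\alpha=h^{2m}$. Then $\mathcal E(\hat a^{\rm c}_\alpha)=O_P(h^{2r})$.*

The proof uses Theorem 7.7.1 of Tropp (2015). For independent centred self-adjoint matrices $Y_i$ with $\|Y_i\|_{\rm op}\le\beta$ and $\sum\mathbb EY_i^2\preceq V$, it gives

$$P\Big(\Big\|\sum Y_i\Big\|_{\rm op}\ge x\Big)\le\frac{8\operatorname{tr}V}{\|V\|_{\rm op}}\exp\Big(-\frac{x^2/2}{\|V\|_{\rm op}+\beta x/3}\Big),\qquad x\ge\|V\|_{\rm op}^{1/2}+\beta/3.$$

The bound is free of the dimension and extends to Hilbert–Schmidt operators by finite-rank approximation. Now let the $Y_i$ be i.i.d. and self-adjoint, with

$$\mathbb E\exp(\|Y_1\|_{\rm op}/\beta)\le2,\qquad \|\mathbb EY_1^2\|_{\rm op}\le\sigma^2,\qquad \operatorname{tr}\mathbb EY_1^2\le n^3\sigma^2.$$

Truncate at $3\beta\log n$, centre, and take $V=n(\mathbb EY_1^2+\sigma^2e\otimes e)$ for a unit vector $e$. This gives

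$$\|\bar Y-\mathbb EY_1\|_{\rm op}=O_P\{\sigma(n^{-1}\log n)^{1/2}+\beta n^{-1}\log^2n\}.\tag{13}$$

*Proof.* Put $\mathscr H=\mathscr R+\alpha\mathscr I$ and $a_h=\mathscr H^{-1}\rho_u$, where $\alpha=h^{2m}$. For all $a\in L^2(\nu)$,

$$\mathcal E(a)+\alpha\|a\|^2=\mathcal E(a_h)+\alpha\|a_h\|^2+\|\mathscr H^{1/2}(a-a_h)\|^2.\tag{14}$$

*Regularization error.* For every $h\in[1/p,1]$,

$$\mathcal E(a_h)+h^{2m}\|a_h\|^2\le Ch^{2r}.\tag{15}$$

For $p=\infty$ this is (A3). Otherwise let $Jg$ be the piecewise Lagrange interpolant of $g$ at the $m$ nearest grid points in $O$. It satisfies $\|Jg\|_{L^2(O)}\le C\|g\|$ and $\|g-Jg\|_{L^2(O)}\le Cp^{-m}\|g\|_{H^m}$. For $a$ from (A3), define $a'$ by $\langle a',g\rangle=\int_OaJg$. Then $\|a'\|\le C\|a\|_{L^2(O)}$ and $\|a'd\nu-a\,dt\|_{-m}\le Cp^{-m}\|a\|_{L^2(O)}$. Now (A2) and (14) give (15).

Let $y=\hat\rho_u-\rho_u-(\hat{\mathscr R}-\mathscr R)a_h$, and suppose that

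$$\|\mathscr H^{-1/2}(\hat{\mathscr R}-\mathscr R)\mathscr H^{-1/2}\|_{\rm op}\le1/2.\tag{16}$$

Then $\hat{\mathscr R}+\frac\alpha2\mathscr I\succeq0$ and $(\hat{\mathscr R}+\alpha\mathscr I)(\hat a_\alpha-a_h)=y$. By (14) and (15),

$$\mathcal E(\hat a_\alpha)+\alpha\|\hat a_\alpha\|^2\le Ch^{2r}+4\|\mathscr H^{-1/2}y\|^2.\tag{17}$$

It remains to verify (16) with probability tending to one and to bound the last term.

*Two interpolation inequalities.* For $a\in L^2(\nu)$ let $A(t)=\int_{[0,t]}a\,d\nu$. Testing $a$ against constants and primitives gives $\|A\|_{L^2(O)}+|A(1/2)|\le C\|a\|_{-1}$. We claim that, for $h\in[1/p,1]$,

$$\|a\|_{-1}\le Ch^{1-m}\|\mathscr H^{1/2}a\|,\qquad \sup|A|\le Ch^{1/2-m}\|\mathscr H^{1/2}a\|.\tag{18}$$

If $\|g\|_{H^1}\le1$, extension and mollification give $g_h$ with $\|g_h\|_{H^m}\le Ch^{1-m}$, $\|g_h\|_{H^1}\le C$ and $\|g-g_h\|_{L^2(O)}\le Ch$. Since $h\ge1/p$, also $\|g-g_h\|\le Ch$. Thus $|\langle a,g\rangle|\le Ch^{1-m}\|a\|_{-m}+Ch\|a\|$, and (A2) yields the first inequality.

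For the second, average $|A(t)|\le|A(t')|+Ch^{1/2}\|a\|$ over $t'$ in an interval of length $h/2$ containing $t$, and use the first.

Write $\|g\|_{BV}$ for the supremum norm plus the total variation on $O$. Integration by parts and (18) give

$$\|\mathscr H^{-1/2}g\|\le Ch^{1/2-m}\|g\|_{BV}.\tag{19}$$

Also, (14), (15) and (18) give $\|a_h-a_{2h}\|_{-1}\le Ch^{r+1-m}$. Summing over dyadic scales, we obtain

$$\|a_h\|_{-1}\le C\{1+h^{r+1-m}\log(1/h)\}.\tag{20}$$

*Part (a).* Let $T_i=U_i(X_i\otimes X_i-\rho)/\pi$, and use the same symbol for the operator with this kernel. Then

$$\hat\rho-\rho=\bar T+\varrho,\qquad \varrho(s,t)=(n\pi/N-1)(s,t)\,\bar T(s,t)-\hat\mu_{st}(s)\hat\mu_{st}(t).\tag{21}$$

On $\Omega$, each factor in $\varrho$ has $L^4$ norm at most $Cn^{-1/2}$, uniformly over $s,t\in O\cup\{u\}$. So $\varrho$ contributes $O_P\{1/(n\alpha)\}$ to the norm in (16). By (15), it contributes $O_P\{h^r/(n\alpha)\}$ to $\|\mathscr H^{-1/2}y\|$. Both are negligible, because $4m-3>2m$ implies $n\alpha\to\infty$.

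Put $\Lambda_i=1+\|X_i\|_{H^1(O)}^2+X_i(u)^2$. The embedding of $H^m(O)$ in $H^1(O)$ is Hilbert–Schmidt, so $\mathbb E\Lambda_i\le C$. As $\Lambda_i-1$ is a sum of squares of linear functionals of $X_i$, (A1) and Jensen's inequality give $\mathbb E\exp(\Lambda_i/C)\le2$. The central estimate is

$$\|T_ia\|_{BV}\le C\Lambda_i\Xi_i(a),\qquad \Xi_i(a)=\|A\|_{L^2(O)}+|A(1/2)|+\sum_x|A(x)|,\tag{22}$$

where $x$ runs over the endpoints of $O_i$ in $(0,1/2)$.

To prove it, let $g\in H^1(O)$ and consider the Lipschitz function

$$G(s)=\int_{O\cap O_i}\frac{g(t)a(t)}{\pi(s,t)}\,d\nu(t).$$

Split the domain of integration at $s$ into at most three intervals. On each of them, $1/\pi(s,\cdot)$ and $\partial_s\{1/\pi(s,\cdot)\}$ are uniformly smooth. Integration by parts gives

$$|G(s)|+|G'(s)|\le C\|g\|_{H^1}\{\Xi_i(a)+|A(s)|\}$$

for almost every $s$. Hence $\|1_{O_i}gG\|_{BV}\le C\|g\|_{H^1}^2\Xi_i(a)$. Taking $g=X_i$ bounds the first part of $T_i$. Averaging over an independent copy of $X_i$ bounds the part containing $\rho$. This proves (22). Clearly also $\|T_i(\cdot,u)\|_{BV}\le C\Lambda_i$.

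We have $\Xi_i(a)\le C\sup|A|$. Because the endpoints have bounded densities, we also have $\mathbb E\,\Xi_i(a)^2\le C\|a\|_{-1}^2$. By (18), (19), (22) and the independence of $\Lambda_i$ and $O_i$, the centred operators $Y_i=\mathscr H^{-1/2}T_i\mathscr H^{-1/2}$ satisfy

$$\|Y_i\|_{\rm op}\le Ch^{1-2m}\Lambda_i,\qquad \|\mathbb EY_i^2\|_{\rm op}\le Ch^{3-4m},\qquad \operatorname{tr}\mathbb EY_i^2\le C\alpha^{-2}\le Cn^2.$$

Since $nh^{4m-3}\ge\log^2n$, (13) shows that (16) holds with probability tending to one. Finally, by (19), (20) and (22),

$$\mathbb E\|\mathscr H^{-1/2}\{\bar T(\cdot,u)-\bar Ta_h\}\|^2\le\frac Cn\big(h^{1-2m}+h^{2r+3-4m}\log^2n\big)\le Ch^{2r}.$$

Part (a) now follows from (17).

*Part (b).* Condition on the set of complete curves and work on $\Omega$. Then (1) becomes a sample covariance, and (17) applies to it. Put $z_i=\mathscr H^{-1/2}X_{iO}$. Let $\Pi$ project on piecewise polynomials of degree below $m$ on $\lceil1/h\rceil$ equal subintervals of $O$. By (A2) and Taylor's formula, $\mathbb E\|X-\Pi X\|^2\le Ch^{2m-1}$. Therefore

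$$\mathbb E\|z_i\|^2=\operatorname{tr}(\mathscr R\mathscr H^{-1})\le\operatorname{rank}\Pi+\alpha^{-1}\mathbb E\|X-\Pi X\|^2\le C/h.$$

By (A1), the bound (13) applies to $z_i\otimes z_i$ with $\beta=\sigma^2=C/h$. Centring contributes $\|\bar z\|^2=O_P\{1/(nh)\}$. Hence (16) holds with probability tending to one.

The vector $\mathscr H^{-1/2}y$ is the error of the sample covariance between $z_i$ and $X_i(u)-\langle a_h,X_i\rangle$. The latter variable has bounded fourth moment, so $\|\mathscr H^{-1/2}y\|^2=O_P\{1/(nh)\}=O_P(h^{2r})$. $\square$

Suppose that $p\ge n^{1/\kappa}$ and $p^2\log n=o(n)$. The two theorems then identify $n^{-2r/\kappa}$ as the minimax rate for methods based on the pairwise covariance matrix. The ridge method attains it exactly if $r>m-1$, and up to a logarithmic factor otherwise. If moreover $p\ge n^{1/\kappa+\epsilon}$ for some $\epsilon>0$, discarding the fragments improves on the worst-case rate of all these methods by a power of $n$. By Theorem 1(b), a polynomial gap remains for ridge and principal component reconstruction whenever $p\ge n^{1/(2r+1)}$ and $p\log n=o(n)$.

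The two terms in $\kappa$ have different origins. The hypotheses giving $2r+2m-1$ differ in $\rho_u$ and share $\mathscr R$. Those giving $4m-3$ share $\rho_u$ and differ in $\mathscr R$. The second term dominates only for $r<m-1$, so it does not appear in a theory restricted to bounded functionals.

## 3 Illustration

We evaluate the rates in three cases. On an interval of length $h/2$ in $O$, condition (A2) implies that $X$ differs from its Taylor polynomial of degree $m-1$, taken at any point of the interval, by at most $Ch^{2m}$ in expected squared $L^2$ norm.

**Case 1** The optimal reconstruction is a bounded functional on $L^2(O)$, as in Kraus (2015). Then (A3) holds with $r=m$.

**Case 2** The optimal reconstruction is $X(x)$ for an impact point $x\in O$. On an interval of length $h/2$ containing $x$, take the polynomial $a$ of degree below $m$ with $\int aP=P(x)$ for all such polynomials $P$. Then $\int a^2\le C/h$, and (A3) holds with $r=m-1/2$.

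**Case 3** The process is $Z$ from (3). By independence of Brownian increments, $\tilde X(u)$ is the value at $u$ of its Taylor polynomial at $1/2$. On $[(1-h)/2,1/2]$, take the polynomial $a$ with $\int aP=P(u)$. Then $\int a^2\le Ch^{1-2m}$, and (A3) holds with $r=1/2$.

The table gives the minimax rates of the corresponding classes. The grid conditions of Section 2 apply, and the last entry holds up to a logarithmic factor.

| Case | $r$ | Complete curves only | Pairwise covariance |
|---|---|---|---|
| 1 | $m$ | $n^{-2m/(2m+1)}$ | $n^{-2m/(4m-1)}$ |
| 2 | $m-1/2$ | $n^{-(2m-1)/(2m)}$ | $n^{-1/2}$ |
| 3 | $1/2$ | $n^{-1/2}$ | $n^{-1/(4m-3)}$ |

In Case 3 the loss also occurs for the fixed Gaussian process $Z$, with no grid. Define

$$\mathcal A=\{\alpha>0:\hat{\mathscr R}+\tfrac\alpha2\mathscr I\succeq0\}.$$

On this set, the bound $\|(\hat{\mathscr R}+\alpha\mathscr I)^{-1}\|_{\rm op}\le1/\alpha$ used by Kraus and Stefanucci (2020) holds up to a factor 2. By root-$n$ consistency of $\hat{\mathscr R}$, any parameter sequence allowed in their theorem lies in $\mathcal A$ with probability tending to one.

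**Theorem 3.** *Let $X=Z$, $m\ge2$ and $p=\infty$. Then*

$$\inf_{\alpha\in\mathcal A}\mathcal E(\hat a_\alpha)=n^{-1/(4m-3)+o_P(1)},$$

*whereas $\mathcal E(\hat a^{\rm c}_\alpha)=O_P(n^{-1/2})$ for $\alpha=n^{-m}$.*

*Proof.* The upper bounds follow from Theorem 2 with $r=1/2$. For the lower bound we first locate a negative eigenvalue of $\hat{\mathscr R}$.

Put $h=n^{-1/(4m-3)}/\log n$ and fix distinct points $x_1,\dots,x_k\in(0,1/2)$. Let $b_j$ now denote the function $b_0$ from the proof of Theorem 1, at scale $h$, translated to $[x_j,x_j+h]$. Then $\langle b_j,\mathscr Rb_j\rangle=1$, $\|b_j\|^2\le Ch^{-2m}$ and $(\int|b_j|)^2\le Ch^{1-2m}$.

The kernel $w_i=(X_i\otimes X_i-\rho)/\pi$ is centred and Lipschitz, with a square integrable Lipschitz constant. Replacing it by $w_i(x_j,x_j)$ on the support of $b_j\otimes b_j$ and using (21), we obtain

$$\langle b_j,\hat{\mathscr R}b_j\rangle=1+(nh^{4m-3})^{-1/2}\Big\{n^{-1/2}\sum_iV_{ij}+O_P(h^{1/2})\Big\}+o_P(1),$$

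where $V_{ij}=h^{2m-3/2}w_i(x_j,x_j)(\int_{O_i}b_j)^2$.

The integral $\int_{O_i}b_j$ vanishes unless $O_i$ has an endpoint in $[x_j,x_j+h]$. If there is exactly one such endpoint $x$, it equals $\pm h^{1/2-m}\phi^{(2m-1)}\{(x-x_j)/h\}$. Both endpoints fall in the union of these intervals with probability $O(h^2)$. Hence the centred variables $V_{ij}$ have variances with positive limits, covariances $O(h)$ for different $j$, and fourth moments $O(1/h)$.

Since $nh\to\infty$, Lyapunov's theorem shows that the $k$ normalized sums converge to independent nondegenerate normal variables. Since $nh^{4m-3}\to0$, the probability that $\langle b_j,\hat{\mathscr R}b_j\rangle\le-1$ for some $j$ tends to $1-2^{-k}$. As $k$ is arbitrary,

$$P(\inf\mathcal A\ge ch^{2m})\to1.$$

Let $h_1$ and $\alpha_1=h_1^{2m}$ be the parameters of Theorem 2(a). If $\alpha,\alpha_1\in\mathcal A$, the spectral theorem gives

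$$\|\hat a_\alpha\|=\|(\hat{\mathscr R}+\alpha\mathscr I)^{-1}(\hat{\mathscr R}+\alpha_1\mathscr I)\hat a_{\alpha_1}\|\le(1+2\alpha_1/\alpha)\|\hat a_{\alpha_1}\|.$$

The ratio $h_1/h$ is a power of $\log n$, and $\|\hat a_{\alpha_1}\|=O_P(h_1^{1/2-m})$ by Theorem 2(a). Therefore

$$\sup_{\alpha\in\mathcal A}\|\hat a_\alpha\|=O_P(h^{1/2-m}\log^Cn).\tag{23}$$

Finally, a weight function of this size cannot extract the highest derivative accurately. Let $\varphi\in C_c^\infty(-1/2,1/2)$ equal $x^{m-1}$ near zero, and put $g(t)=\epsilon^{m-1}\varphi\{(t-1/2)/\epsilon\}$ for $\epsilon\in(0,1]$. The Taylor polynomial of $g$ at $1/2$ takes the value $(u-1/2)^{m-1}$ at $u$. The Cauchy–Schwarz inequality in the reproducing kernel space gives, for every $a$,

$$(u-1/2)^{m-1}\le C\mathcal E(a)^{1/2}\|g\|_{H^m}+\|a\|\|g\|\le C\mathcal E(a)^{1/2}\epsilon^{-1/2}+C\|a\|\epsilon^{m-1/2}.$$

Taking $\epsilon$ to be a small multiple of $(1+\|a\|)^{-2/(2m-1)}$ yields $\mathcal E(a)\ge c(1+\|a\|)^{-2/(2m-1)}$. Together with (23), this proves the lower bound. $\square$

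Thus, for once integrated Brownian motion and $\alpha\in\mathcal A$, using all the curves gives at best the rate $n^{-1/5+o(1)}$, while using only the complete ones gives $n^{-1/2}$. This holds for every fixed $q<1$, even if only one curve in a hundred is incomplete.

The processes simulated by Kraus and Stefanucci (2020) have Brownian roughness. This corresponds to $m=1$, which our theorems do not cover, and at which the exponents $\kappa$ and $2r+1$ formally coincide. We also make no claim about arbitrary methods on grids finer than those in Theorem 1, or about ridge parameters outside $\mathcal A$ in the continuum.
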